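# When does a higher carbon price lower emissions in a mean-field game of electricity markets?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how equilibrium emissions depend on the carbon price trajectory in the entry and exit game of [Bassière, Dumitrescu and Tankov, "A mean-field game model of electricity market dynamics", arXiv:2312.17691]. Although producers compete, we prove a comparison principle: a higher trajectory gives no higher emissions at almost every date. It holds when the only timing decisions are the exit of the most polluting technology and the entry of one renewable technology, under conditions on lifetimes, fuels and peak load. Idiosyncratic noise must be absent, or Gaussian for costs and driftless lognormal for capacity factors. The proof rests on a new submodularity property of distribution-constrained optimal stopping. For the general model, we show that a continuous increase of a positive continuous carbon price is guaranteed not to raise cumulative emissions if and only if it grows at the discount rate. Every other increase backfires in some deterministic market with coal, gas and wind, and in some market with only gas and wind, with arbitrarily small mean-reverting noise in the wind capacity factor.

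## 1 Introduction

At a given date, a carbon price has a simple effect on an electricity market: it pushes polluting plants back in the merit order. Over decades it also changes which plants are built and closed, and these decisions link different dates. A tax today may pay for gas plants that keep wind out of the market twenty years later. A tax announced for the future may deter the same plants and prolong the use of coal.

Bassière et al. (2023) describe these decisions by a mean-field game (MFG) of optimal stopping with several technologies, endogenous fuel prices and construction delays. They show that a carbon price trajectory determines unique equilibrium prices, and they propose the model as a tool for comparing policies. We ask which comparisons can be made before any calibration: if the carbon price is raised, must emissions fall?

Our first answer is a date-by-date comparison principle (Theorem 1). Its typical setting has coal plants choosing when to close, wind projects choosing when to enter, and gas plants that adjust their output but not their capacity. Coal and wind plants outlive the horizon, and each conventional technology has its own fuel. Distinct peak and off-peak demands are allowed when there is one conventional technology, under conditions on the supply curves.

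The obstacle is that closing a plant makes its competitors want to stay, so best responses are not monotone. Moreover, with random costs, each closure changes the cost distribution of the survivors at all later dates. We show that for Gaussian costs the total cost of a fleet is nevertheless a submodular function of its survival curve (Theorem 2).

Our second answer concerns the general model (Theorem 3). An increase proportional to $e^{\rho t}$, where $\rho$ is the discount rate, never raises cumulative emissions. Among positive continuous trajectories, no other increase has this property. One cause of failure is investment in gas as a bridge between coal and wind. A second cause needs only gas and wind: mean-reverting noise in the capacity factor, however small, can make the comparison fail through the option value of waiting. Square-root noise in costs also breaks the date-by-date comparison when fixed costs depend on time (Proposition 2).

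Thus, for the two diffusions used by Bassière et al., Theorem 1 covers zero volatility, and it cannot be extended to any positive volatility with mean reversion. Our counterexamples use demand concentrated in short periods. They establish the sign of these effects, not their size in a calibrated market.

After a review of related work, Section 2 recalls the model and Section 3 states the results. Section 4 constructs the counterexamples. Theorems 1 and 2 are proved in the appendix.

### 1.1 Literature review

**Entry and exit in electricity markets.** The game was introduced for two technologies by Aïd et al. (2021). Dumitrescu et al. (2024) add a random carbon price, and Dumitrescu et al. (2026) design optimal renewable subsidies. To our knowledge, no theorem in this line of work orders the emissions generated by two carbon price trajectories.

**Comparative statics in mean-field games.** Comparison results for games of timing rely on strategic complementarity (Carmona et al., 2017; Dianetti et al., 2023; Ferrari and Pajola, 2025), which fails here. Acemoglu and Jensen (2015) cover competitive industries, but compare stationary equilibria. We combine two classical tools: the planner's problem of a competitive industry (Lucas and Prescott, 1971) and the lattice method of Topkis (1978). What is new is that the planner's cost is submodular despite random selection among plants.

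**The green paradox.** A rising tax can accelerate the extraction of a scarce resource (Sinn, 2008; Edenhofer and Kalkuhl, 2011). Smulders et al. (2012) obtain an announcement effect without scarcity, through household saving. Our model has neither scarcity nor saving. The crowding out of renewables by gas is a known mechanism (see Harstad and Holtsmark, 2024), and the sufficiency part of Theorem 3 is the classical law of supply. Our contribution is the converse, and the fact that wind noise alone suffices for it.

**Distribution-constrained optimal stopping.** This problem was studied by Beiglböck et al. (2018) and Bayraktar and Miller (2019). Barrier rules with a prescribed law go back to Anulova (1980); see Deng and Huang (2026) for their stochastic dominance and for multiple stopping. These works solve the problem for prescribed laws, whereas Theorem 2 compares its values for different laws. Its proof uses two known ideas: log-concave convolution preserves the dispersive order (Lewis and Thompson, 1981), and single crossing implies convex order (Karlin and Novikoff, 1963). We prove the versions we need.

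## 2 The model

We recall the model of Bassière et al. (2023) in its mean-field form, with horizon $T$ and discount rate $\rho>0$.

### 2.1 Power plants

Technologies $1,\dots,N$ are conventional, and finitely many others are renewable. Each has a finite mass of existing plants, whose construction date $\tau_1\le0$ is given, and a finite pool of projects, which choose $\tau_1\in[0,T]$. The choice $\tau_1=T$ amounts to not building. Every plant chooses a closing date $\tau_2\in[\tau_1^+,T]$.

A plant of age $u$ has available capacity $\lambda_i(u)\in[0,1]$. Its ownership cost is

$$J_i=\int_{\tau_1^+}^{\tau_2}e^{-\rho t}\lambda_i(t-\tau_1)\kappa_i(t)\,dt+K_ie^{-(\rho+\gamma_i)\tau_1}-\widetilde K_ie^{-(\rho+\gamma_i)\tau_2},$$

without the capital cost term for existing plants. All parameters are nonnegative. We let the fixed cost $\kappa_i$ be a bounded function of time, which covers overhauls. Only Proposition 2 needs this extension.

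Each plant has a state $X$ driven by its own Brownian motion $W$, and initial states have a finite first moment. We use randomized stopping times in place of the linear programming relaxation. A *strategy* $\pi^i$ is a capacity-weighted joint distribution of the initial data, $W$ and $(\tau_1,\tau_2)$. For each $t$, the increments of $W$ after $t$ must be independent of the initial data and of $(W_{\cdot\wedge t},\tau_1\wedge t,\tau_2\wedge t)$. Operating capacity is described by

$$m^i_t(dx)=\int\lambda_i(t-\tau_1)\mathbf 1_{\tau_1\le t<\tau_2}\,\delta_{X_t}(dx)\,d\pi^i .$$

### 2.2 Conventional producers

Technology $i$ burns $f_i>0$ units of fuel $k(i)$ per unit of electricity and emits $\eta_i=f_ie_{k(i)}$, where $e_k\ge 0$ is the carbon content of fuel $k$. The carbon price $\chi$ is a bounded nonnegative function of time. Unless stated otherwise, the state is a running cost with dynamics

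$$dZ_t=a(\theta-Z_t)\,dt+\delta\sqrt{Z_t}\,dW_t, \tag{1}$$

whose parameters depend on the technology.

The *spread* at electricity price $p$ is $s=p-f_iP^{k(i)}-\eta_i\chi$, where $P^k$ is the price of fuel $k$. The plant offers the fraction $F_i(s-Z)$ of its capacity and earns $G_i(s-Z)$. Here $F_i$ is the continuous distribution function of a random variable $\xi_i$ whose support is a compact interval starting at $0$, and $G_i(s)=\mathbb E(s-\xi_i)^+$.

### 2.3 Renewable producers

A renewable plant sells its capacity factor $S$, with $S_0\in(0,1)$. Unless stated otherwise,

$$dS_t=a(\theta-S_t)\,dt+\delta\sqrt{S_t(1-S_t)}\,dW_t,\qquad\theta\in(0,1). \tag{2}$$

Renewable supply is $R_t=\sum_{i>N}\int x\,m^i_t(dx)$.

### 2.4 Price formation

Peak and off-peak hours $j\in\{p,op\}$ have positive weights $c_p+c_{op}=1$, bounded demands $D^j_t\ge0$ and prices $P^j_t\in[0,P^*]$. The baseline supply $F_0$ and the fuel supplies $\Phi_k$ are continuous, vanish at zero, and have slopes bounded below by positive constants. Their primitives vanishing at zero are $G_0$ and $\overline\Phi_k$.

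Markets clear at date $t$ when the price vector minimizes the strongly convex function

$$\mathcal G_t=\sum_jc_j\Big[\sum_{i\le N}\int G_i(P^j-f_iP^{k(i)}-\eta_i\chi_t-z)\,m^i_t(dz)+G_0(P^j)-P^j(D^j_t-R_t)\Big]+\sum_k\overline\Phi_k(P^k).$$

The first-order conditions equate supply and demand, with excess supply allowed at price zero and loss of load at the cap $P^*$. Fuel consumption is bounded, so fuel prices may be restricted to a large compact interval. Emissions are

$$E_t=\sum_ke_k\Phi_k(P^k_t).$$

## 3 Carbon pricing in the entry and exit game

### 3.1 Definition and properties of Nash equilibrium

**Definition 1.** An equilibrium is a pair $(P,\pi)$ such that each $\pi^i$ maximizes expected discounted gains net of $J_i$ at prices $P$, and markets clear for almost every $t$.

Equivalently, it is a saddle point, minimal in $P$ and maximal in $\pi$, of

$$\Lambda_\chi(P,\pi)=\int_0^Te^{-\rho t}\mathcal G_t\,dt-\sum_i\int J_i\,d\pi^i .$$

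The next result also holds if some entry or exit dates are prescribed, and for the other state dynamics of Assumption A below.

**Proposition 1.** *An equilibrium exists. Its prices $P$, value $v(\chi)=\Lambda_\chi(P,\pi)$ and emissions $E(\chi)$ are unique up to null sets. If $\mu>0$ bounds the slopes of the $\Phi_k$ from below, then every pair $(\widetilde P,\widetilde\pi)$ satisfies*

$$\frac\mu2\sum_k\int_0^Te^{-\rho t}|\widetilde P^k_t-P^k_t|^2dt\le\max\Lambda_\chi(\widetilde P,\cdot)-\min\Lambda_\chi(\cdot,\widetilde\pi). \tag{3}$$

*For any two carbon prices,*

$$\int_0^Te^{-\rho t}(\chi'_t-\chi_t)\big(E_t(\chi')-E_t(\chi)\big)\,dt\le0. \tag{4}$$

*Proof.* The strategy sets are convex and weakly compact: the law of the data and $W$ is fixed, the chosen dates are bounded, and the independence condition is linear and closed. With one marginal fixed, weak convergence implies convergence of integrals of dominated functions that are measurable in that variable and continuous in the other (Jacod and Mémin, 1981). Hence $\Lambda_\chi$ is affine and continuous in $\pi$.

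It is also convex and weakly lower semicontinuous in $P$, which ranges over a weakly compact convex subset of $L^2$. Such a function has a saddle point (Sion, 1958). Saddle points form a product set, so strong convexity gives uniqueness of $P$.

The left side of (3) is at most $\Lambda_\chi(\widetilde P,\pi)-v(\chi)$, while $v(\chi)\ge\Lambda_\chi(P,\widetilde\pi)$. This proves (3).

Finally, $\mathcal G_t$ is jointly convex in prices and $\chi_t$, and its derivative in $\chi_t$ at the clearing prices is $-E_t$. Therefore

$$v(\chi')\ge\min\Lambda_{\chi'}(\cdot,\pi)\ge v(\chi)-\int_0^Te^{-\rho t}E_t(\chi)(\chi'_t-\chi_t)\,dt.$$

Exchanging $\chi$ and $\chi'$ and adding gives (4). ∎

### 3.2 A comparison principle

**Assumption A.**

1. Technology 1 consists of existing plants, fully available on $[0,T]$, which choose when to exit. Their cost follows $dZ=a(\theta-Z)\,dt+\delta\,dW$ with $\delta\ge0$.
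2. There is one renewable technology, with $\lambda=\mathbf 1_{[T_0,\infty)}$. Its projects choose when to enter and do not exit. Its capacity factor follows either (2) with $\delta=0$, or $dS=\delta S\,dW$.
3. Technologies $2,\dots,N$ have prescribed entry and exit dates and satisfy $\eta_i\le\eta_1$. No two technologies share a fuel.
4. Either **(a)** $D^p=D^{op}$, or **(b)** $N=1$, $D^{op}\le D^p\le F_0(P^*)$, $F_0$ is concave, and $\xi_1$ has a log-concave density.

No smallness condition is imposed on the volatilities, the horizon or the price feedback, and the initial distributions are arbitrary.

**Theorem 1.** *Under Assumption A, if $\chi\le\chi'$, then $E_t(\chi')\le E_t(\chi)$ for almost every $t$.*

In these markets, announcing a future tax cannot raise present emissions, and a temporary tax cannot raise later ones. The property behind this result does not involve the market.

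**Theorem 2.** *Let $dZ=(a_0-aZ)\,dt+\delta\,dW$ with $\mathbb E|Z_0|<\infty$. Let $\varphi$ be measurable, with $\varphi(t,\cdot)$ concave and nondecreasing and $\mathbb E\int_0^T|\varphi(t,Z_t)|\,dt<\infty$. Minimizing over randomized stopping times in $[0,T]$, set*

$$V(g)=\min\Big\{\mathbb E\int_0^\tau\varphi(t,Z_t)\,dt:\ \mathbb P(\tau>t)=g(t)\text{ for all }t\Big\}.$$

*Then, for any two survival functions of laws on $[0,T]$,*

$$V(g_1\vee g_2)+V(g_1\wedge g_2)\le V(g_1)+V(g_2).$$

### 3.3 Increases that are safe in every market

**Theorem 3.** *Let $\chi\le\chi'$ be positive and continuous, and put $h_t=e^{-\rho t}(\chi'_t-\chi_t)$. The inequality*

$$\int_0^TE_t(\chi')\,dt\le\int_0^TE_t(\chi)\,dt \tag{5}$$

*holds in every market of Section 2 if and only if $h$ is constant. More precisely:*

*(i) If $h$ is not constant, then (5) fails in a market without noise, with existing coal plants and entry of gas and wind. The emission rates $e_c>e_g>0$ of coal and gas may be prescribed.*

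*(ii) Prescribe a construction time $T_0\in[0,T)$ and dynamics (2) with $a,\delta>0$. If $h$ is not constant on $[T_0,T]$, then (5) fails in a market with this wind technology and one conventional technology, which otherwise satisfies Assumption A.*

Sufficiency follows from (4). Parts (i) and (ii) are proved in Section 4, together with the following result.

**Proposition 2.** *Replace the cost dynamics in Assumption A by (1), with any $a,\theta,\delta>0$. There are then a market, with time-dependent fixed cost, and continuous carbon prices $\chi<\chi'$ such that $E_t(\chi')>E_t(\chi)$ on a set of positive measure.*

## 4 Pulse markets and illustrations

Let the carbon price be positive and continuous. A *pulse market* depends on a small parameter $\varepsilon$. It has finitely many disjoint intervals $I_j$, the pulses, of length $\varepsilon\ell_j$ and starting within $O(\varepsilon)$ after dates $t_j<T$. Its data are as follows.

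- Demand $D^p=D^{op}$ equals $d_j$ on $I_j$ and vanishes elsewhere.
- Fixed costs are constant on each pulse and vanish elsewhere. Only technologies without a pool pay them.
- Capital costs are proportional to $\varepsilon$, $\gamma_i=\widetilde K_i=0$, and $\lambda_i=\mathbf 1_{[T_0^i,\infty)}$. Existing plants are available from time $0$.
- $F_0(p)=\varepsilon p$, $\Phi_k(w)=w$ and $f_i=1$. All $F_i$ equal a given $F$ with support $[0,1]$ and mean $\bar\xi$.

The other data do not depend on $\varepsilon$.

In the associated *limit market*, payoffs are divided by $\varepsilon$, there is no baseline supply, and pulse $j$ is a single trading date with weight $\ell_je^{-\rho t_j}$. Entry is decided at the dates $t_j-T^i_0$, and exit just before the dates $t_j$.

**Lemma 1.** *Suppose the limit market has an equilibrium with emissions $\widetilde E_j$ in pulse $j$. Then $E=0$ outside the pulses, and $\varepsilon^{-1}\int_{I_j}E_t\,dt\to\ell_j\widetilde E_j$ as $\varepsilon\to0$.*

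*Proof.* Let $\widetilde\pi$ be the limit strategies, and let $\widetilde P$ equal the limit prices on the pulses and zero elsewhere.

Against $\widetilde P$, an agent loses nothing by postponing entry until further delay would cost part of a pulse, or by postponing exit until a fixed cost is due. Stopping can thus be confined to finitely many windows of length $O(\varepsilon)$. Divide payoffs by $\varepsilon$. By the Feller property and path continuity, the reward for stopping in a window is an affine function of the stopping date with coefficients known at the start of the window, up to an error whose supremum tends to zero in $L^1$. Stopping at the end of a window is no better than waiting. Backward induction over the windows shows that the agent's value converges to its value in the limit market. Hence $\widetilde\pi$ is $o(\varepsilon)$-optimal.

Outside the pulses, zero prices clear the markets for any strategies. On the pulses, $(\widetilde P,\widetilde\pi)$ satisfies the clearing conditions up to $o(1)$. Since $\mathcal G_t$ is convex and prices are bounded, $\widetilde P$ minimizes $\Lambda_\chi(\cdot,\widetilde\pi)$ up to $o(\varepsilon)$.

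The right side of (3) is therefore $o(\varepsilon)$. The Cauchy–Schwarz inequality gives $\int_{I_j}|P^k_t-\widetilde P^k_t|\,dt=o(\varepsilon)$, as required. ∎

A fleet of mass $M$ with constant cost $z$ and emission rate $e$ supplies $Q\in(0,M)$ at the price $z+e\chi+\Theta_M(Q)$, where

$$\Theta_M(Q)=Q+F^{-1}(Q/M).$$

In the first two examples the price cap exceeds all prices. We choose interior dates $t_1<t_2$, later than $T_0$ in the second example, at which $h$ takes distinct positive values $h_1,h_2$.

**Gas as a bridge: proof of Theorem 3(i).** There are two pulses, with demand $1$ and lengths given by $\ell_1=1/(e_c-e_g)$ and $\ell_2=r/e_g$, where $r>0$ is chosen below. Put $\bar p=e_g\chi'_{t_2}+3$. The technologies are:

- Coal: a fleet of mass $2$, with constant cost $z>\bar p$ and no fixed cost.
- Gas: a pool of mass $1$, with zero running cost and zero construction time.
- Wind: a pool of mass $2$, with capacity factor $1/2$ and construction time in $(t_1,t_2)$. Its capital cost makes it break even at price $\bar p$ in the second pulse.

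Suppose a mass $n\in(0,1)$ of gas enters at $t_1$, and the remaining demand is met by coal in the first pulse and by wind in the second. The prices $z+e_c\chi_{t_1}+\Theta_2(1-n)$ and $\bar p$ clear the market, because gas runs fully in both pulses and coal is idle in the second. A gas plant earns

$$\Pi(n,\chi)=\ell_1e^{-\rho t_1}\big[z+(e_c-e_g)\chi_{t_1}+\Theta_2(1-n)-n-\bar\xi\big]+\ell_2e^{-\rho t_2}\big[\bar p-e_g\chi_{t_2}-n-\bar\xi\big].$$

Set the capital cost of gas so that entry at $t_1$ breaks even at $\Pi(1/2,\chi)$. For large $z$ this cost makes entry at $t_2$ unprofitable. We then have an equilibrium under $\chi$ with $n=1/2$. We have one under $\chi'$ with $n=n'$, provided $n'\in(0,1)$ solves $\Pi(n',\chi')=\Pi(1/2,\chi)$.

The function $\Pi$ is continuous in $n$, with slope at most $-\ell_1e^{-\rho t_1}$, and

$$\Pi(n,\chi')-\Pi(n,\chi)=h_1-rh_2.$$

Take $r$ strictly between $1$ and $h_1/h_2$, and close to the latter. Then $n'$ exists, and $n'-1/2$ has the sign of $h_1-rh_2$, which is the sign of $r-1$. Cumulative emissions in the limit market equal $\ell_1e_c+(r-1)n$, so they are strictly larger under $\chi'$. Lemma 1 concludes. ∎

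**The value of waiting: proof of Theorem 3(ii).** Take a gas fleet of mass $M$ with zero running and fixed costs and unit emission rate. Take a wind pool of unit mass with capital cost $\varepsilon$. Add a third pulse at $t_3\in(t_2,T)$.

The decision dates are $s_j=t_j-T_0$. Relative to not building, entry at $s_j$ costs $k_j=e^{-\rho s_j}-e^{-\rho T}$, so $k_1>k_2>k_3>0$. Put $X_j=S_{s_j}$, $\beta=e^{-a(t_3-t_2)}$, and

$$A(x)=\theta+(x-\theta)e^{-aT_0},\qquad B(x)=\theta(1-\beta)+\beta A(x).$$

Then $\mathbb E[S_{t_j}\mid X_j]=A(X_j)$ and $\mathbb E[S_{t_3}\mid X_2]=B(X_2)$. The pair $(X_1,X_2)$ has a positive density on $(0,1)^2$.

*Step 1: supporting prices.* For $b\in(0,1)^2$, consider the following rule: enter at $s_1$ if $X_1>b_1$, otherwise at $s_2$ if $X_2>b_2$, and otherwise never. Let $R_j(b)$ be its output in pulse $j$. For $0\le y<k_3$ define

$$y_2(b,y)=\frac{k_2-yB(b_2)}{A(b_2)},\qquad y_1(b,y)=\frac1{A(b_1)}\Big[k_1-k_2+\frac{k_2-y\theta(1-\beta)}{A(b_2)}\,\omega(b)\Big],$$

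where $\omega(b)=\mathbb E[(A(b_2)-A(X_2))^+\mid X_1=b_1]>0$.

The rule is optimal when the weighted prices $\ell_je^{-\rho t_j}P_j$ equal $y_1,y_2,y$. Indeed, entry at $s_3$ loses money. Entry at $s_2$ yields $U=y_2A+yB-k_2$, which is increasing and vanishes at $b_2$. The advantage of entry at $s_1$ over waiting is

$$y_1A(x)-(k_1-k_2)-\mathbb E[U^-(X_2)\mid X_1=x],$$

which is increasing and vanishes at $b_1$.

Both $y_1$ and $y_2$ are positive, continuous, and strictly decreasing in $y$. Fix $b$ and a small $y>0$, and set $n_j=y_j(b,0)-y_j(b,y)>0$.

*Step 2: a second rule.* The function $R_3$ is continuous and strictly decreasing in $b_2$. Hence there are rules $b'\to b$ with $R_3(b')=R_3(b)$ and with $b'_1$ on either prescribed side of $b_1$. Write $\Delta_j=R_j(b')-R_j(b)$. Then $\Delta_1\ne0$, and we may choose its sign.

Let $\Delta_0$ be the change in expected entry cost. For $u\in\{0,y\}$, optimality of each rule at its own supporting prices gives

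$$\sum_{j\le2}y_j(b,u)\Delta_j\le\Delta_0\le\sum_{j\le2}y_j(b',u)\Delta_j .$$

Subtracting the two cases shows that $n_1\Delta_1+n_2\Delta_2=o(|\Delta_1|+|\Delta_2|)$. Since $n_2>0$,

$$n_1\Delta_1+n_2\Delta_2=o(|\Delta_1|). \tag{6}$$

*Step 3: market clearing.* For $j=1,2$ we look for $\ell_j$ and a gas output $Q_j$ such that

$$\ell_je^{-\rho t_j}\big(\chi_{t_j}+\Theta_M(Q_j)\big)=y_j(b,y),\qquad\ell_je^{-\rho t_j}\big(\chi'_{t_j}+\Theta_M(Q_j-\Delta_j)\big)=y_j(b',0).$$

At $b'=b$, the ratio of these equations is

$$\frac{\chi'_{t_j}+\Theta_M(Q_j)}{\chi_{t_j}+\Theta_M(Q_j)}=\frac{y_j(b,0)}{y_j(b,y)}.$$

Choose $y$ small enough that the right side lies in $(1,\chi'_{t_j}/\chi_{t_j})$, and then choose $M$ large. The left side is strictly decreasing in $Q_j$ and crosses the right side inside $(0,M)$. By the intermediate value theorem, solutions persist for $b'$ near $b$ and converge to this root. Subtracting the two equations shows that $\ell_j\to n_j/h_j$.

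Set $d_j=Q_j+R_j(b)$ for $j=1,2$, and $d_3=R_3(b)$. Take $\ell_3$ so large that $ye^{\rho t_3}/\ell_3<\chi_{t_3}$, which keeps gas idle in the third pulse. Then $b$ is an equilibrium rule under $\chi$, with third weighted price $y$. Likewise $b'$ is an equilibrium rule under $\chi'$, with third price zero.

By (6), cumulative emissions change by

$$-\ell_1\Delta_1-\ell_2\Delta_2=-n_1\Delta_1\Big(\frac1{h_1}-\frac1{h_2}\Big)+o(|\Delta_1|).$$

Choose the sign of $\Delta_1$ to make this positive, fix $b'$ close to $b$, and apply Lemma 1. ∎

When $h_2>h_1$, the example has $\Delta_1<0$: the higher carbon price induces some wind projects to wait for more information.

**Square-root costs: proof of Proposition 2.** Take a single fleet, with unit mass, unit emission rate and initial cost $z_0>0$. Fix $0<t_1<t_2<T$. There are four pulses, each of weight one:

- one at time $0$, with demand $2$ and fixed cost $\kappa_0$;
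- one at $t_1$, with no demand and fixed cost $\kappa_1$;
- two adjacent pulses at $t_2$, with demands $2$ and $d=\frac12\mathbb P(Z_{t_1}\le1)$, and no fixed cost.

When demand is $2$, the price is $P^*$. Denote the spreads in the three pulses with positive demand by $\sigma_0,\sigma,s$, and put $H(s,x)=\mathbb E[G(s-Z_{t_2})\mid Z_{t_1}=x]$. Suppose that

$$H(\sigma,b)+H(s,b)=\kappa_1, \tag{7}$$

$$G(\sigma_0-z_0)+\mathbb E\big(H(\sigma,Z_{t_1})+H(s,Z_{t_1})-\kappa_1\big)^+=\kappa_0. \tag{8}$$

Then plants are indifferent about exit at time $0$, and it is optimal to stay at $t_1$ exactly when $Z_{t_1}\le b$.

Let $\beta=e^{-a(t_2-t_1)}$. As $s\to\infty$, locally uniformly in $x$,

$$H(s,x)=s-\bar\xi-\theta(1-\beta)-\beta x+o(1).$$

Under (7), the expectation in (8) therefore tends to $O(b)=2\beta\,\mathbb E(b-Z_{t_1})^+$ as $s,\sigma\to\infty$.

For the first equilibrium, take $b=1$ and $\sigma=2s$, and define $\kappa_1$ by (7). For the second, fix $b'$ with $O(b')>O(1)+1$ and take $s'=s+2\beta(b'-1)+2$. Then (7) gives $\sigma'=\sigma-2+o(1)$. Choose $\kappa_0$ larger than both expectations in (8), and solve for $\sigma_0$ and $\sigma'_0$. Since $G$ is nondecreasing and 1-Lipschitz, $\sigma_0-\sigma'_0>1$ for large $s$.

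Put $\mathcal T_b(s)=\mathbb P(Z_{t_2}+\xi>s\mid Z_{t_1}\le b)$, with $\xi\sim F$ independent of $Z$. The last pulse clears if the mass $g$ staying at time $0$ satisfies

$$g\,\mathbb P(Z_{t_1}\le b)\,\big(1-\mathcal T_b(s)\big)=d.$$

For large $s$ this gives $g<1$ in both cases.

In the pulses with demand $2$, define the carbon price as $P^*$ minus the spread minus the fuel price. Fuel prices lie in $[0,1]$, and both spreads are more than $1$ lower in the second case. Thus $\chi'>\chi$ at $0$ and at $t_2$. For large $P^*$ these values extend to positive continuous trajectories $\chi<\chi'$. The electricity price in the last pulse is within $1$ of $P^*-(\sigma-s)$, so it lies in $(0,P^*)$, and likewise in the second case. We have constructed two equilibria.

Emissions in the third pulse are

$$d\,\frac{1-\mathcal T_b(\sigma)}{1-\mathcal T_b(s)}. \tag{9}$$

By Cox et al. (1985), the transition density of (1) from $x>0$ to $z$ is

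$$ce^{-c(\beta x+z)}\Big(\frac z{\beta x}\Big)^{\nu/2}I_\nu\big(2c\sqrt{\beta xz}\big),\qquad c=\frac{2a}{\delta^2(1-\beta)},\quad\nu=\frac{2a\theta}{\delta^2}-1,$$

where $\log I_\nu(u)=u+O(\log u)$ as $u\to\infty$. The process is stochastically monotone, $\xi$ is bounded, and $Z_{t_1}$ charges every interval $(b-\epsilon,b)$. It follows that

$$\log\mathcal T_b(s)=-cs+2c\sqrt{\beta bs}+o(\sqrt s).$$

Hence $\mathcal T_{b'}(s')/\mathcal T_1(s)\to\infty$ and $\mathcal T_{b'}(\sigma')/\mathcal T_{b'}(s')\to0$. For large $s$, (9) is strictly larger under $\chi'$, and Lemma 1 concludes. ∎

## Appendix A. Proof of the main results

### A.1 Preliminary lemmas

Let $m$ be a finite measure on $\mathbb R$ with finite first moment, distribution function $u$ and left-continuous quantile function $q$. Its *Lorenz curve* is

$$L(\alpha)=\int_0^\alpha q=\min\Big\{\int x\psi(x)\,m(dx):\ 0\le\psi\le1,\ \int\psi\,dm=\alpha\Big\}$$

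for $0\le\alpha\le|L|:=m(\mathbb R)$, and $+\infty$ otherwise. It is the cost of the cheapest mass $\alpha$.

For an integrable random variable $\xi$, let $L*\xi$ be the Lorenz curve of the convolution of $m$ with the law of $\xi$. Conditioning on $\xi$ gives

$$(L*\xi)(\alpha)=\min\big\{\mathbb E[L(A)+A\xi]:\ \mathbb EA=\alpha\big\}, \tag{10}$$

where $A$ ranges over functions of $\xi$.

Write $L\sqsubseteq\widetilde L$ if $u\ge\widetilde u$ and $\widetilde q-q$ is nondecreasing on $(0,|\widetilde L|)$. Equivalently, $|L|\ge|\widetilde L|$ and $\widetilde L-L$ is convex and nondecreasing on $[0,|\widetilde L|]$. Call $(L_\vee,L_1,L_2,L_\wedge)$ a *square* if $L_\vee\sqsubseteq L_1$, $L_\vee\sqsubseteq L_2$ and

$$L_\vee+L_\wedge\le L_1+L_2. \tag{11}$$

We set $\phi_i=L_i-L_\vee$ on $[0,|L_i|]$ and $\phi_i=+\infty$ elsewhere. Then (11) reads $L_\wedge\le L_\vee+\phi_1+\phi_2$.

**Lemma 2.** *Convolve the four curves of a square with an integrable $\xi$.*

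*(i) The new curves satisfy (11), and the new $\phi_i$ are nondecreasing on $[0,|L_i|]$.*

*(ii) If $\xi$ has a log-concave density, the new curves form a square.*

*Proof.* **Part (i).** Convolution preserves $u_\vee\ge u_i$, which gives the monotonicity.

Let $I=[0,|L_\vee|]$ and fix $\alpha$ in its interior; the endpoint cases are immediate. For convex $\psi$ put

$$\mathcal V(\psi)=\min\big\{\mathbb E[L_\vee(A)+\psi(A)+A\xi]:\ A\in I,\ \mathbb EA=\alpha\big\}.$$

By (10), it suffices to prove

$$\mathcal V(\phi_1+\phi_2)+\mathcal V(0)\le\mathcal V(\phi_1)+\mathcal V(\phi_2). \tag{12}$$

Adding a small quadratic term, we may assume that $L_\vee$ is strictly convex. Replacing the $\phi_i$ by their Moreau envelopes, we may assume that they are finite, convex and $C^1$. Indeed, the envelopes increase to $\phi_i$, and minima of increasing lower semicontinuous functionals on the weak\* compact set of admissible $A$ converge to the minimum of the limit.

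For $s\in[0,1]$, let $A_s$ and $\widetilde A_s$ be the minimizers for $s\phi_2$ and $\phi_1+s\phi_2$. With $M=L_\vee+s\phi_2$, there are multipliers $p,\widetilde p$ such that

$$p-\xi\in\partial M(A_s),\qquad\widetilde p-\xi-\phi_1'(\widetilde A_s)\in\partial M(\widetilde A_s).$$

They exist because the pointwise minimizer moves continuously from one end of $I$ to the other as the multiplier runs through $\mathbb R$.

By strict convexity of $M$, we have $\phi_1'(\widetilde A_s)<\widetilde p-p$ on $\{\widetilde A_s>A_s\}$, and the reverse inequality on $\{\widetilde A_s<A_s\}$. Since $\phi_1'$ is nondecreasing, there is a level $\alpha_0$ with $\widetilde A_s\le\alpha_0$ on the first event and $\widetilde A_s\ge\alpha_0$ on the second. Consequently,

$$\mathbb E[\phi_2(A_s)-\phi_2(\widetilde A_s)]\ge\mathbb E[\phi_2'(\widetilde A_s)(A_s-\widetilde A_s)]\ge\phi_2'(\alpha_0)\,\mathbb E[A_s-\widetilde A_s]=0.$$

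The functions $s\mapsto\mathcal V(s\phi_2)$ and $s\mapsto\mathcal V(\phi_1+s\phi_2)$ are concave and Lipschitz, with supergradients $\mathbb E\phi_2(A_s)$ and $\mathbb E\phi_2(\widetilde A_s)$. Integrating over $s$ gives (12).

**Part (ii).** We show that $\sqsubseteq$ is preserved. Suppose $u\ge\widetilde u$, and put $w_d(x)=u(x-d)-\widetilde u(x)$. We claim that $\widetilde q-q$ is nondecreasing if and only if there are no $d$ and $x<y$ with $w_d(x)>0>w_d(y)$.

Given such $d,x,y$, choose $\alpha\in(\widetilde u(x),u(x-d))$ and $\alpha'\in(u(y-d),\widetilde u(y))$. Then $\alpha<\alpha'<|\widetilde L|$ and

$$(\widetilde q-q)(\alpha)>d>(\widetilde q-q)(\alpha').$$

Conversely, given these inequalities with $\alpha<\alpha'$, take $x=q(\alpha)+d$ and $y=\widetilde q(\alpha')$. This proves the claim.

Now let $L\sqsubseteq\widetilde L$, so that $\{w_d<0\}$ lies to the left of $\{w_d>0\}$. A log-concave density $\zeta$ satisfies

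$$\zeta(x-z)\zeta(y-z')\ge\zeta(x-z')\zeta(y-z)\qquad(x<y,\ z<z').$$

Integrate against $w_d^-(z)\,w_d^+(z')$. With $\omega^\pm=w_d^\pm*\zeta$, we obtain $\omega^-(x)\omega^+(y)\ge\omega^+(x)\omega^-(y)$. This excludes $(w_d*\zeta)(x)>0>(w_d*\zeta)(y)$, so $L*\xi\sqsubseteq\widetilde L*\xi$. ∎

Let $Z$ be as in Theorem 2 and fix a time grid containing $0$ and $T$. For a survival function $g$, the *threshold rule* keeps the cheapest mass $g(r)$ at each grid date $r$, with ties broken at random. Its survival function is that of any stopping time with survival function $g$, rounded up to the grid.

**Lemma 3.** *(i) At every date, the Lorenz curves of the survivors under the threshold rules for $g_1\vee g_2$, $g_1$, $g_2$ and $g_1\wedge g_2$ form a square.*

*(ii) If $\tau$ has survival function $g$, the survivors of the threshold rule have no larger quantiles than those of $\tau$ rounded up. In particular, their Lorenz curve lies below that of the survivors of $\tau$.*

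*Proof.* Before the first selection, the four curves coincide. A selection restricts each curve to the interval from $0$ to the prescribed mass. This preserves $L_\vee\sqsubseteq L_i$. It also preserves (11), since nothing changes where the right side remains finite. Between grid dates, the measures undergo an increasing affine map, which preserves squares, and a Gaussian convolution if $\delta>0$. Lemma 2(ii) proves (i).

For (ii), the transitions preserve the pointwise order of distribution functions. At a grid date $r$, the threshold rule replaces $u$ by $\min(u,g(r))$, and any other selection of mass $g(r)$ gives at most this. Induction gives the first claim. The second follows because rounding up only adds survivors. ∎

### A.2 Proof of Theorem 2

Consider one of the squares of Lemma 3, and a concave nondecreasing Lipschitz function $\varphi$. On $(0,|L_\wedge|)$, put $\psi=\varphi'_+(q_1\vee q_2)$. Since $q_\vee\le q_1\wedge q_2$, concavity gives

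$$\varphi(q_\wedge)-\varphi(q_1\vee q_2)\le\psi\cdot(q_\wedge-q_1\vee q_2),\qquad\varphi(q_\vee)-\varphi(q_1\wedge q_2)\le\psi\cdot(q_\vee-q_1\wedge q_2).$$

The function $\psi$ is nonnegative and nonincreasing, so it is a positive mixture of indicators of intervals $(0,\alpha)$. By (11), the sum of the right sides has a nonpositive integral. On $(|L_\wedge|,|L_\vee|)$, the quantile $q_\vee$ lies below the one remaining $q_i$. Hence

$$\int\varphi\,dm_\vee+\int\varphi\,dm_\wedge\le\int\varphi\,dm_1+\int\varphi\,dm_2.$$

To remove the Lipschitz condition, replace $\varphi$ by a tangent to the left of $-n$ and use monotone convergence.

Let $\mathcal I(\tau)=\mathbb E\int_0^\tau\varphi(t,Z_t)\,dt$. Take stopping times $\tau^1,\tau^2$ with survival functions $g_1,g_2$, and let $\bar\tau^1,\bar\tau^2$ be their roundings. Integrating in time and using Lemma 3(ii), we see that the threshold rules for $g_1\vee g_2$ and $g_1\wedge g_2$ satisfy

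$$\mathcal I(\tau^\vee)+\mathcal I(\tau^\wedge)\le\mathcal I(\bar\tau^1)+\mathcal I(\bar\tau^2).$$

Let the mesh tend to zero. The right side converges to $\mathcal I(\tau^1)+\mathcal I(\tau^2)$ by dominated convergence. As in Proposition 1, randomized stopping times form a compact set on which $\mathcal I$ is continuous. So the minima defining $V$ are attained, and the two threshold rules have limit points with survival functions $g_1\vee g_2$ and $g_1\wedge g_2$. ∎

### A.3 Proof of Theorem 1

Subscripts $1$ and $2$ on equilibrium quantities refer to $\chi$ and $\chi'$. We recombine the two equilibria into two plans. One has more output from technology 1 and less renewable output, and the other has the reverse.

**Step 1: the planner's cost.** Let $L^i_t$ be the Lorenz curve of $m^i_t$ convolved with $\xi_i$. It is strictly convex on its domain, and its convex conjugate is $s\mapsto\int G_i(s-z)\,m^i_t(dz)$. Define

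$$C_0(B)=\max_{0\le p\le P^*}\big(pB-G_0(p)\big),\qquad\Gamma_i(Q)=\max_{w\ge0}\big(f_iwQ-\overline\Phi_{k(i)}(w)\big).$$

A *plan* consists of strategies $\pi$, outputs $Q^{i,j}_t$ with averages $Q^i_t=\sum_jc_jQ^{i,j}_t$, and a used renewable output $r_t\in[0,R_t]$. Its cost $\mathcal C_\chi$ is $\sum_i\int J_i\,d\pi^i$ plus the discounted time integral of

$$\sum_{i\le N}\Big[\sum_jc_jL^i_t(Q^{i,j})+\Gamma_i(Q^i)+\eta_i\chi Q^i\Big]+\sum_jc_jC_0\Big(D^j-r-\sum_{i\le N}Q^{i,j}\Big). \tag{13}$$

Let $P$ be the equilibrium prices under $\chi$. Apply Fenchel's inequality to each $L^i_t$ at the equilibrium spreads, and to $C_0$ at $P^j$. Since $\Lambda_\chi(P,\pi)\le v(\chi)$, every plan satisfies

$$\mathcal C_\chi\ge-v(\chi)+\int_0^Te^{-\rho t}\sum_{i\le N}\mathcal B^i_t(Q^i_t)\,dt, \tag{14}$$

where

$$\mathcal B^i_t(Q)=\Gamma_i(Q)-f_iP^{k(i)}_tQ+\overline\Phi_{k(i)}(P^{k(i)}_t)\ge0.$$

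For $Q\ge0$, this vanishes only when $f_iQ=\Phi_{k(i)}(P^{k(i)}_t)$, that is, at the equilibrium output. For the equilibrium plan all the inequalities are equalities, so its cost is $-v(\chi)$.

**Step 2: a lattice of outputs.** Fix $t$, and drop the index of technology 1 from its outputs. Describe them by $x=(Q^p,Q)$, so that $Q^{op}=(Q-c_pQ^p)/c_{op}$. With the componentwise order on $x$, the set

$$\mathcal X=\{x:\ 0\le Q^{op}\le Q^p\le Q^{op}+D^p-D^{op}\}$$

is a lattice. Indeed, each constraint bounds a linear form whose two coefficients have opposite signs.

Equilibrium outputs belong to $\mathcal X$. In case (a), uniqueness of clearing prices gives $P^p=P^{op}$, hence $Q^p=Q^{op}$. In case (b), put $B^j=D^j-R-Q^j$. Then $P^j=C_0'(B^j)$, and $Q^j$ is a nondecreasing function of $P^j$, the same for both $j$. If $Q^p<Q^{op}$, then $P^p<P^{op}$ and so $B^p<B^{op}$. If $B^p<B^{op}$, then $P^p\le P^{op}$ and so $Q^p\le Q^{op}$. Either case contradicts $D^p\ge D^{op}$.

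Write $\langle\psi\rangle(x)=c_p\psi(Q^p)+c_{op}\psi(Q^{op})$. We use two facts.

- **(F1)** If $\psi$ is convex, then $\langle\psi\rangle$ is submodular. The values of $Q^{op}$ at $x_1\vee x_2$ and $x_1\wedge x_2$ lie between those at $x_1$ and $x_2$, and have the same sum.
- **(F2)** If $\psi$ is convex and nondecreasing, then $\langle\psi\rangle$ is nondecreasing on $\{Q^{op}\le Q^p\}$. Its differential is $c_p\big(\psi'(Q^p)-\psi'(Q^{op})\big)\,dQ^p+\psi'(Q^{op})\,dQ$. On $\{Q^{op}=Q^p\}$, convexity is not needed.

Let $\Psi(x,r,\chi)$ be the minimum of (13) over the outputs of technologies $2,\dots,N$, with the term $\langle L^1_t\rangle(x)$ left out. The minimizer is unique. Let $\mathcal E(x,r,\chi)=\sum_i\eta_iQ^i$ be its emissions. Then $\Psi$ is concave in $\chi$ with derivative $\mathcal E$, so $\mathcal E$ is nonincreasing in $\chi$.

We claim that, for $x\in\mathcal X$ and $r\ge0$, $\Psi$ is submodular in $(x,-r)$ and $\mathcal E$ is nondecreasing in $(x,-r)$.

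In case (a), $\Psi$ is a function of $Q$ plus a convex function of the residual load $D^p-r-Q$, so it is submodular. The other technologies and the baseline are dispatched along nondecreasing supply curves at a common price. When the residual load falls, each of their outputs falls weakly, and the reductions sum to at most the fall in load. As $\eta_i\le\eta_1$, the claim on $\mathcal E$ follows.

In case (b), $\mathcal E=\eta_1Q$, and $\Psi$ is a function of $Q$ plus $\sum_jc_jC_0(B^j)$, where $B^j=D^j-r-Q^j$. It is submodular in $x$ by the argument for (F1). The derivative $C_0'(B)=F_0^{-1}(B^+)$ is convex and nondecreasing for $B\le D^p$. Increasing $x$ decreases $(B^p,\sum_jc_jB^j)$, and $B^{op}\le B^p$ on $\mathcal X$. By (F2), $-\partial_r\Psi=\sum_jc_jC_0'(B^j)$ is nonincreasing in $x$. This proves the claim.

Let $x_1,x_2$ and $R_1,R_2$ be the equilibrium outputs, and denote their maxima and minima by $x_\vee,x_\wedge,R_\vee,R_\wedge$. Then

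$$\Psi(x_\vee,R_\wedge,\chi)+\Psi(x_\wedge,R_\vee,\chi')\le\Psi(x_1,R_1,\chi)+\Psi(x_2,R_2,\chi'). \tag{15}$$

For $\chi'=\chi$ this is submodularity. Raising $\chi'$ increases the left side no faster than the right, because $\mathcal E(x_\wedge,R_\vee,\cdot)\le\mathcal E(x_2,R_2,\cdot)$. Monotonicity of $\mathcal E$ also gives

$$\mathcal E(x_\vee,R_\wedge,\chi)\ge\mathcal E(x_2,R_2,\chi')=E_t(\chi'). \tag{16}$$

**Step 3: recombining entry.** We construct two renewable strategies with outputs at least $R_\wedge$ and $R_\vee$, whose total ownership cost is at most that of the two equilibria. Existing plants contribute the same output under every strategy, so we consider only the pool. A project's ownership cost $J(\tau)$ is a nonincreasing Lipschitz function of its entry date $\tau$.

Suppose first that capacity factors are deterministic, so that their ranking is constant in time. Let $n_1(t),n_2(t)$ be the masses that have entered by $t$ in the two equilibria. Let projects enter in decreasing order of capacity factor, according to the schedules $n_1\wedge n_2$ and $n_1\vee n_2$. The best output obtainable from a given mass is nondecreasing in that mass, so the outputs are at least $R_\wedge$ and $R_\vee$. Total ownership cost is unchanged, since it is affine in the schedule.

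Suppose next that $dS=\delta S\,dW$, and normalize the pool to unit mass. Under $d\widetilde{\mathbb P}=(S_T/\mathbb ES_0)\,d\mathbb P$, the process $Y=\log S$ is a Brownian motion with drift and integrable initial value. Randomized stopping times remain such under this change of measure. Moreover,

$$R_t=\mathbb E[S_0]\,\widetilde{\mathbb P}(\tau\le t-T_0),\qquad\mathbb EJ(\tau)=J(0)+\mathbb E[S_0]\,\widetilde{\mathbb E}\int_0^\tau J'(t)e^{-Y_t}\,dt.$$

The function $y\mapsto J'(t)e^{-y}$ is concave and nondecreasing, so Theorem 2 provides the two strategies.

**Step 4: recombining exit.** Let $g_1,g_2$ be the equilibrium survival functions of technology 1. Fix a grid of mesh $\epsilon$, take the four threshold rules of Lemma 3, and convolve their Lorenz curves with $\xi_1$. Denote the results by $L_\vee,L_1,L_2,L_\wedge$.

By Lemma 2, (11) holds and the $\phi_i$ are nondecreasing. In case (b) they are also convex. Therefore (F1) and (F2) give

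$$\begin{aligned}\langle L_\vee\rangle(x_\vee)+\langle L_\wedge\rangle(x_\wedge)&\le\langle L_\vee\rangle(x_\vee)+\langle L_\vee\rangle(x_\wedge)+\langle\phi_1\rangle(x_\wedge)+\langle\phi_2\rangle(x_\wedge)\\&\le\langle L_1\rangle(x_1)+\langle L_2\rangle(x_2).\end{aligned} \tag{17}$$

By Lemma 3(ii) and (10), $L_1$ and $L_2$ lie below the corresponding equilibrium curves. The ownership cost $J_1$ is a Lipschitz function of the exit date alone. Its integral is thus affine in the survival function, and rounding changes it by $O(\epsilon)$.

**Step 5: conclusion.** Define two plans.

- The *upper plan* uses the threshold rule for $g_1\vee g_2$, the output $x_\vee$ and the renewable output $R_\wedge$. The other technologies are dispatched optimally under $\chi$.
- The *lower plan* uses the threshold rule for $g_1\wedge g_2$, the output $x_\wedge$ and the renewable output $R_\vee$. The other technologies are dispatched optimally under $\chi'$.

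Both use the entry strategies of Step 3. Adding (15), (17) and the ownership costs yields

$$\mathcal C_\chi(\text{upper})+\mathcal C_{\chi'}(\text{lower})\le-v(\chi)-v(\chi')+O(\epsilon).$$

Applying (14) to both plans, we find that the outputs of the upper plan satisfy

$$\int_0^Te^{-\rho t}\sum_{i\le N}\mathcal B^i_t(Q^i_t)\,dt=O(\epsilon).$$

These outputs do not depend on the grid, so the integral is zero. The upper plan therefore has the same average outputs as the equilibrium under $\chi$, for almost every $t$. Together with (16), this gives

$$E_t(\chi)=\mathcal E(x_\vee,R_\wedge,\chi)\ge E_t(\chi')\qquad\text{for almost every }t. \qquad∎$$
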